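\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Knum}{K_{\mathrm{num}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Flow Matching Rate\\
under Gaussian-Channel Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Huang, Jiao and Zheng proved that flow matching over a finite ReLU
sieve learns a $d$-dimensional target with Gaussian-channel regularity of
order $r\geq2$ at the Wasserstein-$2$ rate $n^{-r/(d+2r)}$, up to a
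logarithmic factor, with Euler sampling carried to time one. We give a
short, self-contained proof of their theorem, including its logarithmic
exponent and all of its bounds on the sieve. The velocity is approximated
by a separate polynomial on each cell of a grid, in the uniform norm only.
Markov's polynomial inequality then supplies the Lipschitz bounds, and one
minimum joins the cells. No heat equation, partition of unity, time filter
or matching of adjacent cells is needed. The argument also covers $r=1$ and
gives an exponential deviation bound.
\end{abstract}

\section{Introduction}
A generative model turns observations from an unknown distribution into a
rule for producing further samples. In flow matching, this rule moves a
Gaussian vector along an ordinary differential equation (ODE), and the
velocity of the ODE is fitted by least squares
\citep{lipman2023,liu2023,albergo2023}. The error of the generated law has
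three sources: the approximation of the population velocity by a network,
the finite sample, and the numerical solver.

\citet{gao2024} control all three under a condition on the target that they
call Gaussian-channel regularity, or GCR$(r)$. Their main result,
Theorem~3.1, provides a finite class of ReLU networks whose empirical risk
minimizer generates a law $\widehat p_n$ with
\[
 \E W_2(\widehat p_n,p)
 \leq Cn^{-r/(d+2r)}(\log n)^{r(d+9)/(2(d+2r))}.
\]
Their insight is that the velocity is analytic in time before the terminal
time. Polynomials of logarithmic degree therefore resolve the time
variable, and the exponent contains $d$ rather than $d+1$.

Most of their proof serves a second requirement. The networks must be
Lipschitz in space, with a fixed constant, and Lipschitz in time, with a
polylogarithmic constant. They differentiate the velocity in time through
the heat equation, and they make each stage of the approximation preserve
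the Lipschitz bounds. This calls for cancellations in a partition of unity,
a discrete de la Vall\'ee-Poussin filter, corrections at the ends of each
time cell, and a telescoping formula that a network can implement.

We observe that the Lipschitz bounds can be recovered afterwards. A
polynomial that is uniformly close to the velocity on a cell has small
oscillation there, so Markov's inequality bounds its derivatives. Local
Lipschitz approximants $g_B$ on cells $B$ can then be joined by a version
of the formula of \citet{mcshane1934},
\[
 F(z)=\min_B\{g_B(\pi_Bz)+M\|z-\pi_Bz\|_*\},
\]
where $\pi_B$ clips a point to $B$ and $\|\cdot\|_*$ is a weighted $\ell^1$
norm. This operation keeps both the error and the Lipschitz bound $M$, and
ReLU networks perform it exactly. The $g_B$ need not agree on common faces.

\smallskip\noindent
The proof simplifies each of the three parts of the analysis.
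\begin{itemize}
\item \textit{Velocity regularity from one change of time.}
A single likelihood ratio expresses the velocity at later times through the
posterior at time $t$. It gives analyticity for all $t<1$ at once
(Theorem~\ref{thm:velocity}). We never compute the time derivative of the
velocity.

\item \textit{A sieve assembled from independent cells.}
A member of our sieve is a free choice of one polynomial from a finite list
for each cell and output coordinate. Every choice obeys the global
Lipschitz bounds (Theorem~\ref{thm:sieve}).

\item \textit{Direct estimation and sampling bounds.}
One exponential moment gives the oracle inequality, without truncated
responses or an auxiliary estimator (Lemma~\ref{lm:oracle}). One recursion
compares the Euler scheme with the population flow (Lemma~\ref{lm:euler}).
\end{itemize}

No result of \citet{gao2024} is assumed. Besides textbook analysis, we use
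Markov's inequality and Yarotsky's formula for interpolating the square
function, both stated where they are applied.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states
the guarantee. Section~\ref{sec:velocity} proves the properties of the
velocity. Section~\ref{sec:proof} builds the sieve and completes the proof.
Section~\ref{sec:related} compares the argument with earlier work and
credits its ingredients. Appendix~\ref{app:monomial} contains a standard
network for monomials.

\section{Model and target class}\label{sec:model}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm
of a tensor, $\varphi_{h^2}$ for the $N(0,h^2I_d)$ density, and $W_2$ for
the Wasserstein-$2$ distance. Positive constants $C,c$ may change from line
to line. They depend only on $d$, on the order $r$ and the constants
$\mathbf H$ defined below, and, in Theorem~\ref{thm:main}, on $K_A$. For a
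ReLU network, $\mathtt S$ counts the nonzero parameters, $\mathtt D$ counts
the hidden layers, and $\mathtt W$ is the size of the widest hidden layer.

\subsection{The regression problem and the sampler}
Take independent $Y\sim p$, $Z\sim N(0,I_d)$ and
$T\sim\operatorname{Unif}[0,1]$, and put
\[
 X_t=(1-t)Z+tY,\qquad U=Y-Z,\qquad W=(T,X_T).
\]
The density of $X_t$ is $p_t$, so $W$ has law
$P_W(dt,dx)=p_t(x)\,dt\,dx$. For $0\leq t<1$, let $\E_{t,x}$ denote
expectation given $X_t=x$. Under $\E_{t,x}$,
\begin{equation}\label{eq:posterior}
 Y\text{ has density proportional to }
 \varphi_1\Big(\frac{x-ty}{1-t}\Big)p(y),
 \qquad U=\frac{Y-x}{1-t}.
\end{equation}
The population velocity is $v^*(t,x)=\E_{t,x}U$ for $t<1$, and
$v^*(1,x)=x$.

The data are $n$ independent copies $(W_i,U_i)$ of $(W,U)$. The empirical
risk of a field $f$ is
\[
 \mathcal L_n(f)=\frac1n\sum_{i=1}^n|f(W_i)-U_i|^2 .
\]
The $k$-step Euler law of $f$ is the law of $\widehat X_k$, where
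\[
 \widehat X_0\sim N(0,I_d),\qquad
 \widehat X_{j+1}=\widehat X_j+k^{-1}f(j/k,\widehat X_j),\quad 0\leq j<k.
\]
For a fitted field, this law is taken conditionally on the data.

\subsection{Gaussian-channel regularity}
For $\lambda\geq0$, $b\in\R^d$ and $h>0$, set
\[
 K(\lambda,b)=\log\int e^{b^\top y-\lambda|y|^2/2}p(y)\,dy,
 \qquad \ell_h=\log(p*\varphi_{h^2}).
\]
Let $\Pi_{\lambda,b}$ be the probability law whose density is proportional
to the integrand.

\begin{assumption}[GCR$(r)$]\label{as:gcr}
The integer $r$ is at least one, $|\E Y|\leq M_\mu$, $K(0,b)$ is finite for
every $b$, and for all $b,x\in\R^d$,
\begin{alignat}{2}
 |\operatorname{Cov}_{\Pi_{\lambda,b}}(Y)|&\leq C_{\mathrm{low}},
   &\qquad&0\leq\lambda\leq1,\label{eq:low}\\
 |\nabla\ell_h(x)|&\leq H_1(1+|x|),&&0<h\leq1,\label{eq:score}\\
 h|D^k\ell_h(x)|&\leq H_k,&&0<h\leq1,\quad2\leq k\leq r+1.
   \label{eq:weighted}
\end{alignat}
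\end{assumption}

The densities satisfying Assumption~\ref{as:gcr} with constants
$\mathbf H=(M_\mu,C_{\mathrm{low}},H_1,\ldots,H_{r+1})$ form the class
$\mathcal Q_r(\mathbf H)$, which we take to be nonempty. For $r\geq2$ it is
exactly the class of \citet{gao2024}.

\section{The learning guarantee}\label{sec:main}
\begin{theorem}[Estimation and sampling under GCR]\label{thm:main}
There are finite ReLU sieves $\mathcal G_{A,\eta}$ with all the properties
listed in Theorem~\ref{thm:sieve} for which the following holds. Fix a
sufficiently large constant $K_A$, and for large $n$ put
\begin{gather*}
 \eta_n=\Big\{\frac{(\log n)^{(d+9)/2}}{n}\Big\}^{1/(d+2r)},\qquad
 \epsilon_n=\eta_n^r=n^{-r/(d+2r)}(\log n)^{r(d+9)/(2(d+2r))},\\
 A_n=K_A\sqrt{\log n},\qquad L_n=\log(2+A_n/\epsilon_n),\qquad
 \Knum=\lceil A_n^2L_n^3/\epsilon_n\rceil.
\end{gather*}
Let $\widehat v_n$ minimize $\mathcal L_n$ over $\mathcal G_{A_n,\eta_n}$,
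with ties broken by a fixed rule, and let $\widehat p_n$ be its
$\Knum$-step Euler law. Then, for every $p\in\mathcal Q_r(\mathbf H)$,
\begin{equation}\label{eq:mean}
 \E\|\widehat v_n-v^*\|_{L^2(P_W)}^2\leq C\epsilon_n^2,\qquad
 \E W_2(\widehat p_n,p)\leq C\epsilon_n,
\end{equation}
and, for every $s\geq1$,
\begin{equation}\label{eq:deviation}
 \Prob\{W_2(\widehat p_n,p)>C\sqrt s\,\epsilon_n\}
 \leq\exp\{-s\,n^{d/(d+2r)}\}.
\end{equation}
In particular, $\Prob\{W_2(\widehat p_n,p)>C_\nu\epsilon_n\}\leq n^{-\nu}$
for each fixed $\nu>0$.
\end{theorem}

\textit{Relation to the original statement.}
The tuning parameters, the step count and the rates are those of
\citet[Theorem~3.1]{gao2024}. That theorem also requires the sieve to meet
the bounds of their Theorem~5.1. Theorem~\ref{thm:sieve} meets each of
them, and saves one logarithm in the size, the width and the temporal
Lipschitz constant. Theorem~\ref{thm:main} therefore contains their result.

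\section{Velocity regularity from a change of time}\label{sec:velocity}
The next theorem collects everything that we need from GCR.

\begin{theorem}[Properties of the velocity]\label{thm:velocity}
Let $\sigma^2=4\max\{C_{\mathrm{low}},1+H_2\}$. For $0\leq t<1$ and
$x,a\in\R^d$, the residual $\zeta=U-v^*(t,x)$ satisfies
\begin{equation}\label{eq:noise}
 \E_{t,x}e^{a^\top\zeta}\leq e^{\sigma^2|a|^2/2},\qquad
 \E_{t,x}e^{|\zeta|^2/(4\sigma^2)}\leq2^{d/2},
\end{equation}
and the velocity satisfies
\begin{align}
 |D_x^kv^*(t,x)|&\leq C,\qquad1\leq k\leq r,\label{eq:space}\\
 |v^*(t,x)-x|&\leq C(1-t)(1+|x|).\label{eq:terminal}
\end{align}
There is also a constant $c_0\in(0,1/4]$ such that, if $A\geq1$,
$x\in[-A,A]^d$ and $\delta=c_0/A$, then
\begin{equation}\label{eq:series}
 v^*(t+\delta(1-t)u,x)=\sum_{k\geq0}\alpha_k(t,x)u^k\quad(0\leq u\leq1),
 \qquad|\alpha_k(t,x)|\leq CA2^{-k}.
\end{equation}
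\end{theorem}

\begin{proof}
\textit{Step 1: Concentration.}
The posterior \eqref{eq:posterior} is $\Pi_{\lambda,b}$ with
$\lambda=t^2/(1-t)^2$ and $b=tx/(1-t)^2$. The function $K(\lambda,\cdot)$
is finite everywhere, hence smooth, and its derivatives are the cumulants
of the tilted law. Thus
\begin{equation}\label{eq:vK}
 v^*(t,x)=\frac{\nabla_bK(\lambda,b)-x}{1-t}.
\end{equation}
When $t\geq1/2$, put $h=(1-t)/t\leq\min\{1,2(1-t)\}$. Completing the square
shows that, as a function of $b'\in\R^d$,
\begin{equation}\label{eq:square}
 K(\lambda,b')=h^2|b'|^2/2+\ell_h(h^2b')+\text{const}.
\end{equation}
So $D_b^2K(\lambda,\cdot)\preceq\sigma^2(1-t)^2I_d$ everywhere, by
\eqref{eq:low} for $t\leq1/2$ and by \eqref{eq:square} and
\eqref{eq:weighted} for $t\geq1/2$. With $a'=a/(1-t)$, Taylor's formula
gives
\[
 \log\E_{t,x}e^{a^\top\zeta}
 =K(\lambda,b+a')-K(\lambda,b)-a'^\top\nabla_bK(\lambda,b)
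 \leq\sigma^2|a|^2/2.
\]
This is the first bound in \eqref{eq:noise}. Averaging it over
$a\sim N(0,I_d/(2\sigma^2))$ gives the second. At $t=0$ we have
$\zeta=Y-\E Y$. Since $|X_t|^2\leq|Y|^2+|Z|^2$, it follows that
\begin{equation}\label{eq:tails}
 \E|U|^2\leq C,\qquad\sup_{0\leq t\leq1}\E e^{c|X_t|^2}\leq C.
\end{equation}

\textit{Step 2: Spatial bounds.}
For $t\geq1/2$, equations \eqref{eq:vK} and \eqref{eq:square} give
\[
 v^*(t,x)=x+hx+(h/t)\nabla\ell_h(x/t).
\]
Then \eqref{eq:weighted} implies \eqref{eq:space}, and \eqref{eq:score}
implies \eqref{eq:terminal}. For $t\leq1/2$, differentiate \eqref{eq:vK} in
$x$. Cumulants of orders $2,\ldots,r+1$ are polynomials in the centered
moments, which \eqref{eq:noise} bounds. This proves \eqref{eq:space}. Since
$\E v^*(t,X_t)=\E Y$, the case $k=1$ yields
$|v^*(t,x)|\leq|\E Y|+C\E|x-X_t|\leq C(1+|x|)$. This proves
\eqref{eq:terminal} for $t\leq1/2$.

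\textit{Step 3: Change of time.}
Fix $t<1$ and $x\in[-A,A]^d$. For $0\leq u\leq1$, put
\[
 w=t+\delta(1-t)u,\qquad
 \theta=\frac{w-t}{1-w}=\frac{\delta u}{1-\delta u}.
\]
Substituting $Y=x+(1-t)U$ gives
\[
 \frac{Y-x}{1-w}=(1+\theta)U,\qquad\frac{x-wY}{1-w}=x-(t+\theta)U.
\]
By \eqref{eq:posterior}, the posterior at $(w,x)$ is the posterior at
$(t,x)$ reweighted by
\[
 \frac{\varphi_1(x-(t+\theta)U)}{\varphi_1(x-tU)}
 =\exp\{\theta x^\top U-(t\theta+\theta^2/2)|U|^2\}.
\]
Write $U=v+\zeta$ with $v=v^*(t,x)$. Factors free of $\zeta$ cancel on
normalization, which leaves
\begin{equation}\label{eq:change}
 v^*(w,x)=(1+\theta)\Big\{v+\frac{\E_{t,x}\zeta e^{R}}{\E_{t,x}e^{R}}\Big\},
 \qquad
 R=\theta x^\top\zeta-(t\theta+\theta^2/2)(2v^\top\zeta+|\zeta|^2).
\end{equation}

Now let $u$ be complex with $|u|<2$, so that $|\theta|\leq4\delta\leq1$.
Set $\Xi=(1+|\zeta|^2)/(8\sigma^2)$. Because $|x|+|v|\leq CA$, we have
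$|R|\leq\beta\Xi$ with $\beta=Cc_0$. By \eqref{eq:noise},
$\E_{t,x}(1+|\zeta|)e^\Xi\leq C$. Neither constant $C$ depends on $c_0$, so
we can fix $c_0$ with $\beta\E_{t,x}e^\Xi\leq1/2$ for all $t,x$. In
particular $\beta\leq1$, and convexity gives
\[
 |\E_{t,x}e^R-1|\leq\E_{t,x}(e^{\beta\Xi}-1)\leq\beta\E_{t,x}e^\Xi\leq1/2.
\]
Both integrands in \eqref{eq:change} are holomorphic in $u$ and dominated
by $(1+|\zeta|)e^\Xi$. Hence the expression for $v^*(w,x)$ is holomorphic
on $|u|<2$ and bounded by $CA$. Cauchy's estimate gives \eqref{eq:series}.
\end{proof}

\begin{corollary}[The population flow]\label{cor:flow}
The ODE $\dot x=v^*(t,x)$ has a flow $(\Phi_t)_{0\leq t\leq1}$ with
$\Phi_0=\mathrm{id}$, and $\Phi_t(Z)$ has the law of $X_t$.
\end{corollary}
\begin{proof}
For $t<1$, differentiation under the Gaussian integrals shows that $p_t(x)$
and $v^*(t,x)$ are smooth in $(t,x)$. By \eqref{eq:space} and
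\eqref{eq:terminal}, $v^*$ is continuous up to $t=1$ and uniformly
Lipschitz in $x$. So the flow exists on $[0,1]$, and $\Phi_t$ is a
diffeomorphism for $t<1$. For $\psi\in C_c^\infty(\R^d)$,
\[
 \frac d{dt}\E\psi(X_t)=\E\nabla\psi(X_t)^\top U
 =\E\nabla\psi(X_t)^\top v^*(t,X_t),
\]
that is, $\partial_tp_t+\operatorname{div}(p_tv^*)=0$. By Liouville's
formula, $p_t(\Phi_t(x))\det D\Phi_t(x)$ is then constant in $t$. This
proves the claim for $t<1$, and continuity of the paths extends it to
$t=1$.
\end{proof}

\section{Approximation, estimation, and sampling}\label{sec:proof}

\subsection{A finite sieve with Lipschitz control}
\begin{theorem}[The sieve]\label{thm:sieve}
Let $A\geq1$ and $0<\eta\leq1/2$. Put $\epsilon=\eta^r$,
$L=\log(2+A/\epsilon)$ and $\Omega=[0,1]\times[-A,A]^d$. There is a
nonempty finite set $\mathcal G_{A,\eta}$ of ReLU networks with inputs
clipped to $\Omega$, depending only on $A,\eta,d,r,\mathbf H$, with the
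following properties.
\begin{enumerate}
\item[(i)] Each $f\in\mathcal G_{A,\eta}$ obeys the global bounds
\[
 \|f\|_\infty\leq CA,\qquad\Lip_x(f)\leq C,\qquad\Lip_t(f)\leq CA^2L^2.
\]
\item[(ii)] For each $p\in\mathcal Q_r(\mathbf H)$, some
$f_0\in\mathcal G_{A,\eta}$ has $\sup_\Omega|f_0-v^*|\leq C\epsilon$.
\item[(iii)] Each member is specified by $Q\leq CA^{d+1}\eta^{-d}L^2$
quantized scalars, and
\[
 \log|\mathcal G_{A,\eta}|\leq CQL,\qquad
 \mathtt S\leq CQL^2,\qquad\mathtt D\leq CL^2,\qquad\mathtt W\leq CQ.
\]
\end{enumerate}
\end{theorem}

We treat the two Lipschitz bounds together through the norm
\[
 \|(t,x)\|_*=A^2L^2|t|+\sum_{i=1}^d|x_i|,
\]
and write $\Lip_*$ for Lipschitz constants in this norm. A box is a product
of compact intervals, and $\pi_B$ is coordinatewise clipping to the box
$B$.

\subsubsection{Joining cells by a minimum}
\begin{lemma}[Gluing]\label{lm:glue}
Let $\Omega_0$ be a finite union of boxes $B$, and let $g_B:B\to\R$ satisfy
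$\Lip_*(g_B)\leq M$. Define
\begin{equation}\label{eq:min}
 F(z)=\min_B\{g_B(\pi_Bz)+M\|z-\pi_Bz\|_*\}.
\end{equation}
Then $\Lip_*(F)\leq M$. For every $g:\Omega_0\to\R$ with $\Lip_*(g)\leq M$,
\[
 \sup_{\Omega_0}|F-g|\leq e:=\max_B\sup_B|g_B-g|.
\]
\end{lemma}
\begin{proof}
In each coordinate, both $\pi_B$ and $\mathrm{id}-\pi_B$ are nondecreasing.
Hence
\[
 \|\pi_Bz-\pi_Bz'\|_*+\|(z-\pi_Bz)-(z'-\pi_Bz')\|_*=\|z-z'\|_*.
\]
So each term in \eqref{eq:min} is $M$-Lipschitz, and so is their minimum.
For $z\in\Omega_0$, each term is at least
$g(\pi_Bz)-e+M\|z-\pi_Bz\|_*\geq g(z)-e$. A box containing $z$ contributes
$g_B(z)\leq g(z)+e$.
\end{proof}

\subsubsection{Polynomial approximation on one cell}
Take $\delta=c_0/A$ from Theorem~\ref{thm:velocity}. Define $t_0=0$ and
$t_{j+1}=t_j+\delta(1-t_j)$, and stop at the first $J$ with
$1-t_J\leq\epsilon/A$. Since $1-t_j=(1-\delta)^j$, we have $J\leq CAL$ and
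\begin{equation}\label{eq:gap}
 \epsilon\leq2A(1-t)\qquad\text{for }t\leq t_J.
\end{equation}
Split $[-A,A]^d$ into equal cubes of side $\rho\in[\eta/2,\eta]$. This
divides $\Omega_0=[0,t_J]\times[-A,A]^d$ into $N\leq CA^{d+1}\eta^{-d}L$
cells. Each cell $B$ is the image of $[0,1]^{d+1}$ under a map
\[
 \phi_B(u,y)=(t_j+\delta(1-t_j)u,\ x_B+\rho y).
\]

Let $m=\lceil\log_2(A/\epsilon)\rceil$, so that $1\leq m\leq CL$. Given a
constant $M_0$, let $\mathcal P_B$ consist of the polynomials $P(u,y)$ that
have degree at most $m$ in $u$ and at most $r-1$ in each $y_k$, have
coefficients in $(\epsilon/m)\mathbb Z\cap[-M_0A,M_0A]$, and satisfy
\[
 |P\circ\phi_B^{-1}|\leq M_0A,\qquad
 \Lip_*(P\circ\phi_B^{-1})\leq M_0\qquad\text{on }B.
\]
This list is finite, contains zero, and does not depend on the target.

Markov's inequality \citep[Chapter~4]{devore1993} states that a real
polynomial $q$ of degree at most $k$ satisfies
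$\max_{[0,1]}|q'|\leq2k^2\max_{[0,1]}|q|$. Subtracting a constant gives the
form we use:
\begin{equation}\label{eq:markov}
 \max_{[0,1]}|q'|\leq2k^2\max_{[0,1]}|q-\gamma|
 \qquad\text{for every }\gamma\in\R.
\end{equation}

\begin{lemma}[Local polynomials]\label{lm:local}
The constant $M_0$ can be chosen so that the following holds for every
target and every coordinate $g=v_i^*$. We have $\Lip_*(g)\leq M_0$ on
$\Omega_0$, and for each cell $B$ some $P\in\mathcal P_B$ satisfies
$\sup_B|P\circ\phi_B^{-1}-g|\leq C\epsilon$.
\end{lemma}
\begin{proof}
\textit{Step 1: Uniform approximation.}
For $(t,x)\in\Omega_0$, let $S_{t,x}(u)$ be the $i$th coordinate of the
series \eqref{eq:series}, cut off after degree $m$. For $0\leq u\leq1$,
\begin{equation}\label{eq:cutoff}
 |S_{t,x}(u)-g(t+\delta(1-t)u,x)|\leq CA2^{-m}\leq C\epsilon.
\end{equation}
Let $\mathcal I$ be tensor-product Lagrange interpolation in $y$ at the
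nodes $\{0,1/r,\ldots,(r-1)/r\}^d$. This is a fixed linear map. It
reproduces polynomials of total degree less than $r$, and the coefficients
and the supremum of $\mathcal I\psi$ are at most $C\sup_{[0,1]^d}|\psi|$.
For the cell $B$, define
\[
 P^\circ(u,\cdot)=\mathcal I\big[y\mapsto S_{t_j,x_B+\rho y}(u)\big].
\]
Then $P^\circ$ has the required degrees, and its coefficients are bounded
by $CA$. For fixed $u$, the function being interpolated is within
$C\epsilon$ of $g\circ\phi_B(u,\cdot)$ by \eqref{eq:cutoff}. By
\eqref{eq:space} and Taylor's formula, the latter is within
$C\rho^r\leq C\epsilon$ of a polynomial that $\mathcal I$ reproduces. Hence
$|P^\circ-g\circ\phi_B|\leq C\epsilon$. Round the $(m+1)r^d$ coefficients
toward zero to multiples of $\epsilon/m$. The result $P$ satisfies
\begin{equation}\label{eq:uniform}
 |P-g\circ\phi_B|\leq C\epsilon,\qquad|P|\leq CA
 \qquad\text{on }[0,1]^{d+1}.
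\end{equation}

\textit{Step 2: Derivatives from oscillations.}
Combine \eqref{eq:uniform} first with \eqref{eq:terminal} and
\eqref{eq:gap}, and then with \eqref{eq:space} and $\epsilon\leq2\rho$.
This gives
\[
 |P(u,y)-(x_B+\rho y)_i|\leq CA(1-t_j),\qquad
 |P(u,y)-g(\phi_B(u,0))|\leq C\rho.
\]
The first subtracted term is free of $u$, and the second is free of $y$.
Applying \eqref{eq:markov} in one variable at a time yields
\[
 |\partial_uP|\leq Cm^2A(1-t_j)\leq CA^2L^2\,\delta(1-t_j),\qquad
 |\partial_{y_k}P|\leq C\rho.
\]
The sides of $B$ have lengths $\delta(1-t_j)$ and $\rho$, so
$\Lip_*(P\circ\phi_B^{-1})\leq C$.

The same argument applies to $g$ itself. For $(t,x)\in\Omega_0$, equations
\eqref{eq:cutoff}, \eqref{eq:terminal} and \eqref{eq:gap} give
$|S_{t,x}-x_i|\leq CA(1-t)$ on $[0,1]$. Therefore
\[
 \delta(1-t)|\partial_tg(t,x)|=|S_{t,x}'(0)|\leq Cm^2A(1-t),
\]
so $|\partial_tg|\leq CA^2L^2$. With \eqref{eq:space}, this shows
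$\Lip_*(g)\leq C$ on $\Omega_0$. No constant in this proof depends on
$M_0$, and we take $M_0$ larger than all of them.
\end{proof}

\subsubsection{Neural realization and entropy}
For $\psi:[0,1]^{d+1}\to\R$, let
$\|\psi\|_{1,\infty}=\sup|\psi|+\Lip(\psi)$, where the Lipschitz constant
refers to the $\ell^1$ norm. The following standard fact is proved in
Appendix~\ref{app:monomial}.

\begin{lemma}[Monomials]\label{lm:monomial}
Let $k,l\geq1$ be integers. Every monomial of degree at most $k$ on
$[0,1]^{d+1}$ is within $4^k2^{-l}$ in $\|\cdot\|_{1,\infty}$ of a ReLU
network of width at most $C$ and depth at most $Ckl$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
\textit{Definition of the sieve.}
Take $k=m+dr$ and $l=\lceil\log_2(4^kmA/\epsilon)\rceil$, both at most
$CL$. For $P\in\mathcal P_B$, let $\widetilde P$ be obtained by replacing
each monomial with its network from Lemma~\ref{lm:monomial}. Then
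\begin{equation}\label{eq:emulate}
 \|\widetilde P-P\|_{1,\infty}\leq(m+1)r^dM_0A\,4^k2^{-l}\leq C\epsilon.
\end{equation}
By \eqref{eq:gap} and $\rho\geq\epsilon/2$, each side of $B$ has length at
least $c\epsilon$ in $\|\cdot\|_*$. Hence
$\Lip_*((\widetilde P-P)\circ\phi_B^{-1})\leq C$. It follows that
$g_B=\widetilde P\circ\phi_B^{-1}$ satisfies $|g_B|\leq CA$ and
$\Lip_*(g_B)\leq M$, for a constant $M\geq M_0$.

For each $i\leq d$, choose one polynomial from each list $\mathcal P_B$,
and let $F_i$ be the resulting minimum \eqref{eq:min}. The sieve
$\mathcal G_{A,\eta}$ consists of all the fields
\[
 f=(F_1,\ldots,F_d)\circ\pi_{\Omega_0}
\]
obtained in this way. Their inputs are clipped to $\Omega_0\subset\Omega$.

\textit{Bounds and accuracy.}
Lemma~\ref{lm:glue} with $g=0$ gives (i). For (ii), choose the polynomials
of Lemma~\ref{lm:local} and apply Lemma~\ref{lm:glue} with $g=v_i^*$. By
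\eqref{eq:emulate}, the resulting field has $|f_0-v^*|\leq C\epsilon$ on
$\Omega_0$. For $(t,x)\in\Omega$ with $t>t_J$, we have
$f_0(t,x)=f_0(t_J,x)$. Both $v^*(t,x)$ and $v^*(t_J,x)$ lie within
$CA(1-t_J)\leq C\epsilon$ of $x$, by \eqref{eq:terminal}. This proves (ii).

\textit{Counting.}
There are $Q=dN(m+1)r^d\leq CA^{d+1}\eta^{-d}L^2$ coefficients, each with
at most $CAm/\epsilon$ possible values. So
$\log|\mathcal G_{A,\eta}|\leq CQL$. The network runs $Q$ monomial networks
in parallel, each of width $C$ and depth $CL^2$. The identity, clipping,
the absolute value and the minimum of two numbers are ReLU networks of
fixed size. Thus each penalty in \eqref{eq:min} occupies one more channel
of width $C$. A binary tree computes each minimum with $CN$ parameters and
$C\log(2N)\leq CL$ layers. This proves (iii).
\end{proof}

\subsection{An oracle inequality from one exponential moment}
\begin{lemma}[Regression error]\label{lm:oracle}
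Let $\widehat v$ minimize $\mathcal L_n$ over
$\mathcal G=\mathcal G_{A,\eta}$. For each $\tau>0$, with probability at
least $1-e^{-\tau}$,
\begin{equation}\label{eq:oracle}
 \|\widehat v-v^*\|_{L^2(P_W)}^2
 \leq C\Big\{\epsilon^2+A^2e^{-cA^2}
        +\frac{A^2(\log|\mathcal G|+\tau)}n\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $f\in\mathcal G$, and take $f_0$ from Theorem~\ref{thm:sieve}(ii). For
a small constant $c_1$, put $\kappa=c_1/A^2$ and
\[
 \Delta=(f-v^*)(W),\quad\Delta_0=(f_0-v^*)(W),\quad
 V=\kappa|\Delta|^2/2,\quad V_0=2\kappa|\Delta_0|^2.
\]
By Theorem~\ref{thm:sieve}(i) and \eqref{eq:terminal},
$V+V_0\leq Cc_1(1+|X_T|^2/A^2)$. In view of \eqref{eq:tails}, we can fix
$c_1$ so that
\[
 8\kappa\sigma^2\leq1,\qquad V,V_0\leq1\text{ when }W\in\Omega,\qquad
 \E(e^{V_0}+e^V)^2\leq C.
\]
With $\zeta=U-v^*(W)$, the difference of the two losses is
\[
 \xi=|f_0(W)-U|^2-|f(W)-U|^2
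    =|\Delta_0|^2-|\Delta|^2+2\zeta^\top(\Delta-\Delta_0).
\]
The first bound in \eqref{eq:noise} gives
\[
 \E[e^{\kappa\xi}\mid W]
 \leq\exp\{\kappa|\Delta_0|^2-\kappa|\Delta|^2
        +4\kappa^2\sigma^2(|\Delta|^2+|\Delta_0|^2)\}\leq e^{V_0-V}.
\]
When $W\in\Omega$, the right side is at most
$(1+2V_0)(1-V/2)\leq1-V/2+C\kappa\epsilon^2$. Otherwise we bound it by
$1-V/2+e^{V_0}+e^V$. Since $\Prob(W\notin\Omega)\leq Ce^{-cA^2}$ by
\eqref{eq:tails}, the Cauchy--Schwarz inequality yields
\[
 \E e^{\kappa\xi}\leq1-\frac\kappa4\|f-v^*\|_{L^2(P_W)}^2
     +C\kappa\epsilon^2+Ce^{-cA^2}.
\]
If $\widehat v=f$, the $n$ observed copies of $\xi$ have a nonnegative sum.
Therefore
\[
 \Prob(\widehat v=f)\leq(\E e^{\kappa\xi})^n
 \leq\exp\Big\{-\frac{n\kappa}4\Big(\|f-v^*\|_{L^2(P_W)}^2
      -C\epsilon^2-CA^2e^{-cA^2}\Big)\Big\}.
\]
For a large enough constant in \eqref{eq:oracle}, this is at most
$e^{-\tau}/|\mathcal G|$ for each $f$ that violates \eqref{eq:oracle}.
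Summing over these $f$ completes the proof.
\end{proof}

\subsection{Euler sampling against the population flow}
\begin{lemma}[Sampling error]\label{lm:euler}
If $\Lip_x(f)\leq\mathtt L_x$ and $\Lip_t(f)\leq\mathtt L_t$, then the
$k$-step Euler law $\widehat p$ of $f$ satisfies
\[
 W_2(\widehat p,p)\leq e^{\mathtt L_x}
 \Big\{\|f-v^*\|_{L^2(P_W)}+\frac{\mathtt L_t+C\mathtt L_x}k\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\bar X_t=\Phi_t(Z)$, and start the Euler scheme at $\widehat X_0=Z$.
By Corollary~\ref{cor:flow} and Jensen's inequality,
$\E|v^*(t,\bar X_t)|^2\leq\E|U|^2\leq C$. Hence
$\|\bar X_t-\bar X_{t'}\|_{L^2}\leq C|t-t'|$. Over step $j$, the difference
between the flow and the scheme changes by
\[
 \int_{j/k}^{(j+1)/k}
 \big\{(v^*-f)(t,\bar X_t)+f(t,\bar X_t)-f(j/k,\widehat X_j)\big\}\,dt.
\]
By Minkowski's inequality, $e_j=\|\bar X_{j/k}-\widehat X_j\|_{L^2}$ obeys
\[
 e_{j+1}\leq\Big(1+\frac{\mathtt L_x}k\Big)e_j
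 +\int_{j/k}^{(j+1)/k}\|(f-v^*)(t,\cdot)\|_{L^2(p_t)}\,dt
 +\frac{\mathtt L_t+C\mathtt L_x}{k^2}.
\]
Iterate from $e_0=0$ and apply the Cauchy--Schwarz inequality in $t$. This
bounds $e_k$ as claimed, and $W_2(\widehat p,p)\leq e_k$ because
$\bar X_1\sim p$.
\end{proof}

\subsection{Proof of the learning guarantee}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $n$ we have $A_n\geq1$, $\eta_n\leq1/2$ and
$1\leq L_n\leq C\log n$. Theorem~\ref{thm:sieve}(iii) and the definition of
$\eta_n$ give
\[
 \frac{A_n^2\log|\mathcal G_{A_n,\eta_n}|}n
 \leq\frac{CA_n^{d+3}L_n^3}{n\eta_n^d}
 \leq\frac{C(\log n)^{(d+9)/2}}{n\eta_n^d}=C\epsilon_n^2.
\]
Because $r(d+9)\geq d+2r$, we also have
$A_n^2n^{d/(d+2r)}/n\leq C\epsilon_n^2$. Take $K_A$ with $cK_A^2\geq1$,
where $c$ is the constant in \eqref{eq:oracle}. Then
$A_n^2e^{-cA_n^2}\leq A_n^2/n\leq C\epsilon_n^2$. Lemma~\ref{lm:oracle}
with $\tau=sn^{d/(d+2r)}$ now gives, for $s\geq1$,
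\[
 \Prob\{\|\widehat v_n-v^*\|_{L^2(P_W)}^2>Cs\epsilon_n^2\}
 \leq\exp\{-sn^{d/(d+2r)}\}.
\]
Since $\Knum\geq A_n^2L_n^2/\epsilon_n$, Lemma~\ref{lm:euler} and
Theorem~\ref{thm:sieve}(i) give, for every realization of the data,
\[
 W_2(\widehat p_n,p)\leq C\|\widehat v_n-v^*\|_{L^2(P_W)}+C\epsilon_n.
\]
The last two displays prove \eqref{eq:deviation}, and integration over $s$
proves \eqref{eq:mean}. Finally, $n^{d/(d+2r)}\geq d(\log n)/(d+2r)$, so
the choice $s=\max\{1,\nu(d+2r)/d\}$ gives the probability $n^{-\nu}$.
\end{proof}

\section{Related work}\label{sec:related}
The target class, the theorem and the plan of exploiting time analyticity
on a graded mesh are due to \citet{gao2024}. Steps~1 and~2 of
Theorem~\ref{thm:velocity} follow their calculations, which rest on
Tweedie's formula \citep{efron2011}. They record the conditional
sub-Gaussian bound in their Lemma~I.1, although their oracle inequality
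does not use it. The expansion \eqref{eq:series} is a form of their
Lemma~4.3, and the idea of keeping a complex normalizing integral close to
one is theirs. Working with $U$ and $\theta$ removes the two time regimes
and the singular coefficients from that argument.
Table~\ref{tab:compare} lists the differences between the two proofs.

\begin{table}[!ht]
\caption{The steps of the two proofs.}\label{tab:compare}
\centering\small
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X
  >{\raggedright\arraybackslash}X@{}}
\toprule
Task & \citet{gao2024} & This paper\\
\midrule
Analyticity & Two time regimes, with a cancellation near $t=1$
 & The identity \eqref{eq:change}\\[3pt]
Time derivative & Third-moment identity and heat equation
 & Markov's inequality\\[3pt]
Stable approximants & Partition-of-unity cancellation, Fej\'er-kernel
 filter, Chebyshev expansion & Markov's inequality\\[3pt]
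Joining cells & Shared endpoint data, endpoint corrections, telescoping sum
 & The minimum \eqref{eq:min}\\[3pt]
Sieve membership & Global constraints on the realized network
 & Constraints on single polynomials\\[3pt]
Estimation & Clipped responses, auxiliary minimizer, Bernstein's inequality
 & One exponential moment\\[3pt]
Sampling & Two comparisons through the learned ODE & One recursion\\
\bottomrule
\end{tabularx}
\end{table}

Formula \eqref{eq:min} is the extension of \citet{mcshane1934}, with boxes
in place of points. Its version for points is an established tool for ReLU
approximation of Lipschitz functions
(\citealp[Lemma~3.1]{beck2019}; \citealp{jentzen2020}). In conditional flow
matching, \citet{huang2026} use a finite minimum of ReLU networks to obtain
a stable class without losing the estimation rate. We therefore do not
claim this device as new. Their rate for that class assumes joint H\"older
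smoothness and counts time as a full dimension. Here the minimum joins
cells of very different shapes, carrying polynomials of growing degree.

Geometric meshes and inverse inequalities are classical in high-order
finite elements. \citet{opschoor2020} and \citet{opschoor2023} develop the
corresponding ReLU approximation theory. \citet{gao2024} also bound the
time derivative of their approximant by its oscillation, but they derive
that oscillation from the heat-equation estimate. Lemma~\ref{lm:local}
shows that \eqref{eq:terminal} is enough, and that the same reasoning in
space makes a stable time filter unnecessary. Lemma~\ref{lm:monomial} is
the construction of \citet{yarotsky2017}, with derivative control as in
\citet{guhring2020} and \citet[Appendix~A]{gao2024}.

Risk bounds from exponential moments of loss differences are standard
\citep{barron1991,zhang2006}. Measuring the velocity error along the
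population flow is also standard \citep{albergo2023,benton2024}. Rates for
other target classes appear in \citet{fukumizu2025}, \citet{kunkel2025} and
\citet{gaojiao2026}. The last of these treats densities on a cube, and
freezes the time input of the network on a final interval, as we do.

\section{Conclusion and discussion}
The learning guarantee uses four properties of the regression problem:
sub-Gaussian residuals, bounded spatial derivatives, convergence of the
velocity to the identity at rate $1-t$, and a local power series in time.
Given these, uniform approximation on separate cells is enough to build a
stable sieve. The third derivative of $\ell_h$ plays no role in the control
of time, which is why $r=1$ is allowed.

Our bound $CA^2L^2$ on the time derivative of the velocity is weaker than
the bound $C(1+|x|)$ in Theorem~4.1 of \citet{gao2024}. The learning
guarantee does not need the sharper estimate. As in the original theorem,
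the estimator is an exact minimizer over a finite class, and we make no
claim about computing it. We also do not address the gap between this rate
and their minimax lower bound.

\appendix
\section{ReLU approximation of monomials}\label{app:monomial}
\begin{proof}[Proof of Lemma~\ref{lm:monomial}]
Let $\omega=2^{-l}$, and let $\Lambda(u)=2u_+-4(u-1/2)_+$ be the tent map
on $[0,1]$. The function
\[
 \operatorname{sq}(u)=u-\sum_{j=1}^l4^{-j}\Lambda^{\circ j}(u)
\]
is the piecewise linear interpolant of $u^2$ at the multiples of $\omega$
\citep[proof of Proposition~2]{yarotsky2017}. A network of fixed width and
depth $Cl$ computes it by carrying the current iterate and the partial sum.
It takes values in $[0,1]$. The error $\operatorname{sq}(u)-u^2$ lies in
$[0,\omega]$ and is $\omega$-Lipschitz, since the slope of
$\operatorname{sq}$ on a grid interval $[a,a+\omega]$ is $2a+\omega$.
Consequently
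\[
 \mu(a,b)=\operatorname{sq}(|a+b|/2)-\operatorname{sq}(|a-b|/2)
\]
maps $[-1,1]^2$ into $[-1,1]$. The error $E(a,b)=\mu(a,b)-ab$ is bounded by
$\omega$ and is $\omega$-Lipschitz for the $\ell^1$ norm.

The constant monomial is represented exactly. Write any other monomial as
$z_{i_1}\cdots z_{i_q}$ with $q\leq k$, and let
$P_j=z_{i_1}\cdots z_{i_j}$. Define $N_1=z_{i_1}$ and
$N_{j+1}=\mu(N_j,z_{i_{j+1}})$. Carrying the $d+1$ inputs through the
layers realizes $N_q$ with width $C$ and depth $Ckl$. We have
$\Lip(P_j)\leq j$ and
\[
 N_{j+1}-P_{j+1}=E(N_j,z_{i_{j+1}})+z_{i_{j+1}}(N_j-P_j).
\]
So $e_j=\|N_j-P_j\|_{1,\infty}$ satisfies $e_1=0$ and
\[
 e_{j+1}\leq\omega(j+2+e_j)+2e_j\leq3e_j+(j+2)\omega.
\]
Since $j+2\leq4^j$, induction gives $e_j\leq4^j\omega$.
\end{proof}

\end{document}
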